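\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}

\title{Regularization Linearizes Fine-Tuning at a Sharp Rate,\\ up to the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning is often analyzed by replacing the model with its linearization at the pretrained parameters. Rahimi Afzal et al.\ supported this step with an error bound for training under an $\ell_2$ penalty toward those parameters. Their bound grows without limit in the training time and in the Lipschitz constant of the model. In this paper, we determine the worst-case error under the same assumptions, up to absolute constants. For initial residual $R$, Lipschitz constant $L$, curvature $\beta$ and penalty $\lambda$, the distance at time $t$ to the equally regularized linear model has order $R\min\{1,L^2\tau\}\min\{1,\beta R\tau\}$, where $\tau\asymp\min\{t,1/\lambda\}$. We also find the exact order of the distance to the unregularized linear model. In parameter space, the worst relative error is exactly $\beta R/(\lambda-\beta R)$ for $\lambda>\beta R$, and it is infinite otherwise. In contrast, we prove that applying the penalty selectively gives the same worst-case order as applying none. Finally, we obtain matching bounds for gradient descent at every step size for which the linear model is stable. Near the edge of stability a new error term appears, and linearization fails polynomially earlier than gradient flow predicts. None of the results needs a lower bound on the spectrum of the neural tangent kernel.
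\end{abstract}

\section{Introduction}

A pretrained model is usually adapted to a new task by a short run of gradient descent. If the model is close to affine in its parameters along this run, then fine-tuning is close to regression with the neural tangent kernel (NTK)~\cite{jacot}, and its outcome can be predicted from quantities available before training. This description fits some language tasks and fails on others~\cite{malladi}. One way to enforce it is to penalize the distance to the pretrained parameters~\cite{l2sp,hu}.

Rahimi Afzal et al.~\cite{source} made this idea quantitative. They consider the squared loss and an arbitrary model that is $L$-Lipschitz with a $\beta$-Lipschitz Jacobian near the pretrained parameters. Their main result (Theorems 3 and 4 there) bounds the gap between the fine-tuned and linearized predictions. For large $t$ the bound has order $L^2R(1+\beta R/\lambda)t$, where $R$ is the initial residual and $\lambda$ the penalty, so it eventually exceeds the trivial bound $2R$. It is proved for gradient flow with a constant penalty. The algorithm proposed in~\cite{source} takes discrete steps and, following Tian et al.~\cite{tian}, switches the penalty on and off. In this paper, we find the true worst-case error for the constant penalty, for the switched penalty, and for discrete steps.

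The closest sharp result concerns training without a penalty. Improving on Chizat et al.~\cite{chizat}, Boix-Adser\`a and Littwin~\cite{boix} showed that the error of gradient flow is at most $\min\{3\beta R^2t,2R\}$, and that a scalar quadratic model attains this order. They left open what happens at larger step sizes. We borrow from these two papers the energy estimate on the displacement of the parameters, and from~\cite{boix} the idea of the scalar example and the use of the smoothing property of the linear dynamics.

Bounds that hold for all time are known under further assumptions. Some require a well-conditioned NTK~\cite{chizat,bartlett}. Lee et al.~\cite{lee} treat sufficiently wide random networks with a positive definite NTK, at a fixed step size below the critical one. For wide random networks trained with the penalty, Calvo-Ord\'o\~nez et al.~\cite{calvo} removed the condition on the NTK, and Plenk et al.~\cite{plenk} extended this to classification losses. These wide-network theorems give rates in the width, with constants that depend on the remaining parameters. We ask for the optimal dependence on those parameters, for an arbitrary smooth model. Our contributions are the following.
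\begin{itemize}
\item We determine the worst-case error of regularized gradient flow up to absolute constants, jointly in $R$, $L$, $\beta$, $\lambda$ and $t$. For the quantity bounded in~\cite{source}, we gain a factor of order $\max\{1,L^2t\}$. Against the equally regularized linear model, the error is at most $\frac52\beta R^2/\lambda$ at all times.
\item We show that $\lambda=\beta R$ is the exact threshold for linearization in parameter space, and we find the optimal constant above it.
\item We prove that the selective rule applies a total decay of only $O(\beta Rt)$ while $\beta Rt$ is small, however large $\lambda$ is. Its worst-case error has the same order as that of unregularized training.
\item For gradient descent at every stable step size, we determine both how long linearization lasts and how accurate it is. The case $\lambda=0$ answers the step-size question of~\cite{boix} for full-batch training.
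\end{itemize}
We fix the setting in \S\ref{sec:formulation}. The constant penalty is treated in \S\ref{sec:constant}, the selective rule in \S\ref{sec:selective}, and discrete steps in \S\ref{sec:gd}. Limitations are listed in \S\ref{sec:conclusion}, and the appendices contain all proofs.

\section{Problem Formulation}\label{sec:formulation}

Let $f_\theta(\X)\in\mathbb R^n$ collect the predictions of a model on the training inputs, let $\Y\in\mathbb R^n$ be the labels, and let $\theta_0$ be the pretrained value of the trainable parameters. The risk and the linearized model are
\[
\cR(\theta)=\tfrac12\|f_\theta(\X)-\Y\|^2,\qquad
\bar f_\theta=f_{\theta_0}+\nabla f_{\theta_0}\,(\theta-\theta_0).
\]
We write $J=\nabla f_{\theta_0}(\X)$, so that $K=JJ^\T$ is the NTK matrix. Vectors carry the Euclidean norm and matrices the spectral norm. The risk in~\cite{source} has no factor $\frac12$; multiplying the model and labels there by $\sqrt2$ gives our convention and leaves the dynamics unchanged.

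For $R,L,\beta,r>0$, let $\cM=\cM(R,L,\beta,r)$ be the class of all models and labels, in all dimensions, with two properties. First, $\|f_{\theta_0}(\X)-\Y\|=R$. Second, on the closed ball of radius $r$ around $\theta_0$, the map $\theta\mapsto f_\theta(\X)$ is $L$-Lipschitz and its Jacobian is $\beta$-Lipschitz. These are the assumptions of~\cite{source}.

Fine-tuning starts at $\theta_0$ and follows
\begin{equation}\label{eq:flow}
\dot\theta_t=-\nabla\cR(\theta_t)-\lambda_t(\theta_t-\theta_0),
\qquad \Lambda_t=\int_0^t\lambda_s\,ds,
\end{equation}
where the schedule $\lambda_t\ge0$ is bounded and measurable. There are two natural linear references. We write $\bar\theta_t$ for the parameters of $\bar f$ trained with the \emph{same} schedule, and $\hat\theta_t$ for the parameters of $\bar f$ trained with \emph{no} penalty. Both start at $\theta_0$.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants, and
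\[
[x]=\min\{1,x\},\qquad \tau_\lambda(t)=\int_0^te^{-\lambda s}\,ds .
\]
The effective time $\tau_\lambda(t)$ lies between $t/(1+\lambda t)$ and $\min\{t,1/\lambda\}$.

\section{A Constant Penalty Keeps Fine-Tuning Linear for All Time}\label{sec:constant}

In this section $\lambda_t=\lambda$, and we abbreviate $\tau=\tau_\lambda(t)$. The proof in~\cite{source} uses the reference $\hat\theta_t$, and in our notation the result there is
\begin{equation}\label{eq:source}
\|f_{\theta_t}(\X)-\bar f_{\hat\theta_t}(\X)\|\le L^2R\Big(1+\frac{2\beta R}{\lambda}\Big)(t-\tau)
\qquad\text{if } r\ge RL\tau .
\end{equation}
Theorem~\ref{thm:constant} gives the exact order for both references, under a weaker condition on $r$. Theorem~\ref{thm:threshold} then locates the critical value of the penalty.

\begin{theorem}\label{thm:constant}
Let $\lambda\ge0$, $t>0$ and $r\ge R\min\{\sqrt\tau,L\tau\}$. Then
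\begin{equation}\label{eq:matched}
\frac1{128}\le
\frac{\sup_{\cM}\|f_{\theta_t}(\X)-\bar f_{\bar\theta_t}(\X)\|}{R\,[L^2\tau]\,[\beta R\tau]}
\le\frac52
\end{equation}
and
\begin{equation}\label{eq:unmatched}
\frac1{1024}\le
\frac{\sup_{\cM}\|f_{\theta_t}(\X)-\bar f_{\hat\theta_t}(\X)\|}{R\,[L^2t]\,[(\beta R+\lambda)t]}
\le\frac72 .
\end{equation}
\end{theorem}
\begin{proof} The argument is in Appendix~\ref{app:constant}. \end{proof}

To compare with \eqref{eq:source}, note that $t-\tau=\lambda\int_0^t\tau_\lambda(s)\,ds\ge\lambda t\tau/2$ by concavity. The right side of \eqref{eq:source} is therefore at least $\frac14RL^2t\,[(\beta R+\lambda)t]$. Up to an absolute constant, \eqref{eq:unmatched} improves on it by the factor $\max\{1,L^2t\}$, and no further gain in order is possible.

The choice of reference matters. The rate in \eqref{eq:unmatched} is nondecreasing in $\lambda$, because the penalty moves even an exactly linear model away from $\hat\theta_t$. The benefit of the penalty shows in \eqref{eq:matched}, where it stops the clock at time $1/\lambda$. If $r\ge R/\sqrt\lambda$, the error never exceeds $\frac52\beta R^2/\lambda$, whatever the value of $L$.

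\begin{theorem}\label{thm:threshold}
Let $\lambda>0$, $r\ge R\min\{\lambda^{-1/2},L/\lambda\}$ and $\kappa=\beta R/\lambda$. Taking the supremum over all $t>0$ and all members of $\cM$ with $\nabla\cR(\theta_0)\ne0$, we have
\[
\sup\frac{\|\theta_t-\bar\theta_t\|}{\|\bar\theta_t-\theta_0\|}=
\begin{cases}\kappa/(1-\kappa)&\text{if }\kappa<1,\\ \infty&\text{if }\kappa\ge1.\end{cases}
\]
Moreover, let $\kappa<1$ and $S=\|K^{1/2}(K+\lambda I)^{-1}(f_{\theta_0}(\X)-\Y)\|$. Let $\mathbf x$ be any input for which $\theta\mapsto\nabla f_\theta(\mathbf x)$ is $\beta_{\mathbf x}$-Lipschitz on the ball. Then, for all $t$,
\begin{align*}
\|f_{\theta_t}(\X)-\bar f_{\bar\theta_t}(\X)\|&\le\frac52\,\frac{\kappa}{1-\kappa}\,\sqrt\lambda\,S,\\
|f_{\theta_t}(\mathbf x)-\bar f_{\bar\theta_t}(\mathbf x)|&\le\frac{\kappa}{1-\kappa}\,\|\nabla f_{\theta_0}(\mathbf x)\|\,S+\frac{\beta_{\mathbf x}S^2}{2(1-\kappa)^2}.
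\end{align*}
\end{theorem}
\begin{proof} The argument is in Appendix~\ref{app:threshold}. \end{proof}

The threshold $RL/r$ of~\cite[Theorem 4]{source} serves to keep the trajectory inside the ball. Once that is ensured, the relative accuracy of linearization is decided by comparing $\lambda$ with $\beta R$. The number $S$ is the norm of the kernel ridge regression solution, so it can be computed from the NTK before any training. It is at most $R/(2\sqrt\lambda)$, and it is much smaller when the residual lies along eigenvalues of $K$ far above $\lambda$.

\section{Selective Regularization Does Not Extend the Linear Regime}\label{sec:selective}

The rule proposed in~\cite{source} applies the penalty only when, to first order, doing so does not increase the risk. We call an absolutely continuous solution of \eqref{eq:flow} a \emph{selective trajectory} of strength $\lambda$ if, for almost every $t$, we have $\lambda_t\in[0,\lambda]$ and
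\[
\lambda_t=\begin{cases}\lambda&\text{if }\langle\nabla\cR(\theta_t),\theta_t-\theta_0\rangle>0,\\
0&\text{if }\langle\nabla\cR(\theta_t),\theta_t-\theta_0\rangle<0.\end{cases}
\]
Allowing any value at a tie covers the convention of~\cite{source}. It also covers solutions that slide along the switching surface, which arise for the related rule of~\cite{cautious}. Along $\hat\theta_t$ the distance to $\theta_0$ increases, so the rule leaves the linear model unpenalized. Hence $\hat\theta_t$ is the correct reference here.

\begin{theorem}\label{thm:selective}
Let $\lambda\ge0$, $t>0$ and $r\ge R\min\{\sqrt t,Lt\}$.
\begin{enumerate}
\item[(a)] If $\beta Rt\le1/4000$, then every selective trajectory of a member of $\cM$ with $\nabla\cR(\theta_0)\ne0$ satisfies $\Lambda_t\le3240\,\beta Rt$.
\item[(b)] Taking the supremum over $\cM$ and over selective trajectories of strength $\lambda$,
\[
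\sup\|f_{\theta_t}(\X)-\bar f_{\hat\theta_t}(\X)\|\asymp R\,[L^2t]\,[\beta Rt].
\]
\end{enumerate}
\end{theorem}
\begin{proof} The argument is in Appendix~\ref{app:selective}. \end{proof}

Neither statement involves $\lambda$. Throughout the linear regime, the average penalty $\Lambda_t/t$ is $O(\beta R)$ even if the nominal strength is enormous. The selective rule thus avoids the bias that produces the term $\lambda t$ in \eqref{eq:unmatched}, but it also loses the uniformity in time of \eqref{eq:matched}.

\section{Large Steps Shorten the Linear Regime}\label{sec:gd}

We now turn to the two-step iteration of~\cite{source} with a constant penalty. A gradient step of size $\eta$ is followed by a contraction toward $\theta_0$:
\begin{equation}\label{eq:gd}
\theta_{j+1}-\theta_0=\rho\,\big(\theta_j-\theta_0-\eta\nabla\cR(\theta_j)\big),\qquad \rho=1-\eta\lambda,\qquad 0\le\eta\lambda\le\tfrac12 .
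\end{equation}
Let $\bar\theta_j$ follow the same iteration for $\bar f$. These linear iterates are bounded for all models with $\|J\|\le L$ exactly when $\rho(\eta L^2-1)\le1$. We allow this whole range, including equality. For a horizon of $k\ge1$ steps, put
\[
\gamma=\min\{1,\,1-\rho(\eta L^2-1)\},\qquad
N=\min\Big\{k,\frac1{\eta\lambda}\Big\},\qquad
G=\min\Big\{k,\frac1\gamma\Big\},\qquad \eps=\eta\beta R,
\]
with $1/0=\infty$. Here $\gamma$ is the stability margin, $N$ is the effective number of steps, and $G$ is the lifetime of an oscillation.

Stability of the linear model depends only on $J$, so in this section we bound the norm of the Jacobian only at $\theta_0$. Let $\cE_k$ be the supremum of
$\max_{j\le k}\|f_{\theta_j}(\X)-\bar f_{\bar\theta_j}(\X)\|$
over all models with initial residual $R$, with $\|J\|\le L$, and with a $\beta$-Lipschitz Jacobian.

\begin{theorem}\label{thm:gd}
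There are absolute constants $c,C>0$ such that the following holds whenever $\gamma\ge0$.
\begin{enumerate}
\item[(a)] If $\eps\,(N+G\sqrt N)\le c$, then
\[
\cE_k\asymp R\,[\eta L^2N]\;\eps\,\Big(N+G\sqrt{\min\{N,G\}}\Big).
\]
The upper bound uses smoothness only within distance $4R\sqrt{\eta N}$ of $\theta_0$.
\item[(b)] If $\eps\,(N+G\sqrt N)\ge C$, then $\cE_k\gtrsim R\,[\eta L^2N]$.
\end{enumerate}
\end{theorem}
\begin{proof} The argument is in Appendix~\ref{app:gd}. \end{proof}

The linear predictions move by at most $O(R\,[\eta L^2N])$ in $k$ steps. In case (b), then, linearization has no better worst-case order than assuming that the predictions never leave the range of that movement. Thus $\eps(N+G\sqrt N)$ is the parameter that decides whether linearization is valid.

If $\gamma$ is bounded below, for instance if $\eta L^2\le1.9$, we recover the rate \eqref{eq:matched} with $\tau\asymp\eta N$. Closer to the edge, gradient flow gives the wrong answer. For $\lambda=0$ and small $\eps$, linearization lasts for a number of steps of order
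\[
\min\big\{\eps^{-1},\ \max\{\gamma^2\eps^{-2},\ \eps^{-2/3}\}\big\}.
\]
This equals the gradient flow horizon $\eps^{-1}$ for $\gamma\ge\eps^{1/2}$, and it drops to $\eps^{-2/3}$ for $\gamma\le\eps^{2/3}$. Similarly, at the classical limit $\eta L^2=2$ we have $G=N$. Validity for all time then requires $\eta\lambda\gtrsim\eps^{2/3}$, whereas $\eta\lambda\gtrsim\eps$ is the condition for small steps.

\section{Conclusion and Limitations}\label{sec:conclusion}

We replaced the linearization bound of~\cite{source} by matching upper and lower bounds. A constant penalty well above $\beta R$ keeps gradient flow close to kernel ridge dynamics forever. The selective rule does not, and step sizes near the edge of stability call for a larger penalty.

Our results concern the squared loss and exact gradients, so they do not cover the experiments of~\cite{source}, which use cross-entropy and AdamW. We analyzed the selective rule only in continuous time. The lower bounds are worst-case statements, and a particular network may behave better. Those specific to large steps use models whose Jacobian norm rises above its initial value. Apart from the constant $\kappa/(1-\kappa)$, the numerical constants are not optimized.

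\begin{thebibliography}{99}
\bibitem{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler, ``Neural tangent kernel: Convergence and generalization in neural networks,'' NeurIPS, 2018.
\bibitem{malladi} S.~Malladi, A.~Wettig, D.~Yu, D.~Chen, and S.~Arora, ``A kernel-based view of language model fine-tuning,'' ICML, 2023.
\bibitem{l2sp} X.~Li, Y.~Grandvalet, and F.~Davoine, ``Explicit inductive bias for transfer learning with convolutional networks,'' ICML, 2018.
\bibitem{hu} W.~Hu, Z.~Li, and D.~Yu, ``Simple and effective regularization methods for training on noisily labeled data with generalization guarantee,'' ICLR, 2020.
\bibitem{source} Z.~Rahimi Afzal, T.~Esmaeilbeig, M.~Soltanalian, and M.~I.~Ohannessian, ``Linearization explains fine-tuning in large language models,'' NeurIPS, 2025. arXiv:2602.08239.
\bibitem{tian} J.~Tian, C.~Huang, and Z.~Kira, ``Rethinking weight decay for robust fine-tuning of foundation models,'' NeurIPS, 2024.
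\bibitem{chizat} L.~Chizat, E.~Oyallon, and F.~Bach, ``On lazy training in differentiable programming,'' NeurIPS, 2019.
\bibitem{boix} E.~Boix-Adser\`a and E.~Littwin, ``Tight conditions for when the NTK approximation is valid,'' arXiv:2305.13141, 2023.
\bibitem{bartlett} P.~L.~Bartlett, A.~Montanari, and A.~Rakhlin, ``Deep learning: A statistical viewpoint,'' Acta Numerica, 2021.
\bibitem{lee} J.~Lee, L.~Xiao, S.~S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington, ``Wide neural networks of any depth evolve as linear models under gradient descent,'' NeurIPS, 2019.
\bibitem{calvo} S.~Calvo-Ord\'o\~nez, J.~Plenk, R.~Bergna, \'A.~Cartea, J.~M.~Hern\'andez-Lobato, K.~Palla, and K.~Ciosek, ``A Gaussian process view on observation noise and initialization in wide neural networks,'' AISTATS, 2026. arXiv:2502.01556.
\bibitem{plenk} J.~Plenk, S.~Calvo-Ord\'o\~nez, \'A.~Cartea, Y.~Gal, M.~van der Wilk, and K.~Ciosek, ``The neural tangent kernel for classification,'' arXiv:2605.17606, 2026.
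\bibitem{cautious} L.~Chen, J.~Li, K.~Liang, B.~Su, C.~Xie, N.~W.~Pierse, C.~Liang, N.~Lao, and Q.~Liu, ``Cautious weight decay,'' arXiv:2510.12402, 2025.
\bibitem{cohen} J.~M.~Cohen, S.~Kaur, Y.~Li, J.~Z.~Kolter, and A.~Talwalkar, ``Gradient descent on neural networks typically occurs at the edge of stability,'' ICLR, 2021.
\bibitem{damian} A.~Damian, E.~Nichani, and J.~D.~Lee, ``Self-stabilization: The implicit bias of gradient descent at the edge of stability,'' ICLR, 2023.
\end{thebibliography}

\appendix

\section{Definitions and Lemmas}\label{app:lemmas}

We use the displacements $u=\theta-\theta_0$, $\bar u=\bar\theta-\theta_0$ and $\hat u=\hat\theta-\theta_0$. Let $h(u)=f_{\theta_0+u}(\X)-\Y$ be the residual, let $h_0=h(0)$ and $A=J^\T J$, and define
\[
q(u)=h(u)-h_0-Ju,\qquad B(u)=\nabla h(u)-J,\qquad g(u)=(J+B(u))^\T h(u).
\]
Thus $g$ is the gradient of the risk. A subscript $t$ or $j$ on $h,q,B,g$ means evaluation at $u_t$ or $u_j$, and we omit it when no confusion can arise. The linear residuals are $\bar h=h_0+J\bar u$ and $\hat h=h_0+J\hat u$. Finally,
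\[
d=u-\bar u,\qquad \Delta=h-\bar h=Jd+q,\qquad U_t=\max_{s\le t}\|u_s\|.
\]
Inside the ball, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
\|B(u)\|\le\beta\|u\|,\qquad \|q(u)\|\le\tfrac\beta2\|u\|^2,\qquad \|q(u)-B(u)u\|\le\tfrac\beta2\|u\|^2,\\
\|q(u')-q(u)\|\le\beta\max\{\|u\|,\|u'\|\}\,\|u'-u\|.
\end{gathered}
\end{equation}
Since $\sigma e^{-\sigma^2s}\le(2es)^{-1/2}$ for all $\sigma\ge0$, the singular value decomposition of $J$ gives
\begin{equation}\label{eq:smoothing}
\|e^{-Ks}J\|=\|e^{-As}J^\T\|\le\min\Big\{L,\frac1{2\sqrt s}\Big\}.
\end{equation}

\begin{lemma}\label{lem:equations}
For every schedule, $d_0=0$, $\Delta_0=0$, and almost everywhere
\begin{align}
\dot d&=-(A+\lambda_t)d-J^\T q-B^\T h,\label{eq:d}\\
\dot\Delta&=-(K+\lambda_t)\Delta+B\dot u+\lambda_tq-JB^\T h\label{eq:Delta1}\\
&=-(K+\lambda_t)\Delta-Bg+\lambda_t(q-Bu)-JB^\T h.\label{eq:Delta2}
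\end{align}
For the iteration \eqref{eq:gd},
\begin{align}
d_{j+1}&=\rho(I-\eta A)d_j-\rho\eta\,(J^\T q_j+B_j^\T h_j),\label{eq:dgd}\\
\Delta_{j+1}&=\rho(I-\eta K)\Delta_j+(q_{j+1}-q_j)+(1-\rho)q_j-\rho\eta\,JB_j^\T h_j.\label{eq:Deltagd}
\end{align}
\end{lemma}
\begin{proof}
The two gradients differ by $g-J^\T\bar h=Ad+J^\T q+B^\T h$, which gives \eqref{eq:d} and \eqref{eq:dgd}. Multiply these by $J$ and substitute $Jd=\Delta-q$. Together with $\dot q=B\dot u$, this gives \eqref{eq:Delta1} and \eqref{eq:Deltagd}. For \eqref{eq:Delta2}, substitute $\dot u=-g-\lambda_tu$.
\end{proof}

\begin{lemma}\label{lem:energy}
Consider a member of $\cM$.
\begin{enumerate}
\item[(a)] Let $\lambda_t=\lambda$, $\tau=\tau_\lambda(t)$ and $r\ge R\min\{\sqrt\tau,L\tau\}$. The trajectory stays in the ball up to time $t$, and
\[
\|h_t\|^2+\lambda\|u_t\|^2+2\int_0^t\|\dot u_s\|^2ds=R^2,\qquad U_t\le R\min\{\sqrt\tau,L\tau\}.
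\]
\item[(b)] Let $r\ge R\min\{\sqrt t,Lt\}$. A selective trajectory stays in the ball up to time $t$, and
\[
\|h_t\|\le R,\qquad \|u_t\|+\int_0^t\lambda_s\|u_s\|\,ds\le\int_0^t\|g_s\|\,ds\le R\min\{\sqrt t,Lt\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the estimates up to the first time the trajectory reaches the boundary. The resulting bounds on $\|u_s\|$ increase strictly with $s$, so this cannot happen before time $t$.

(a) The identity expresses the decrease of $\frac12\|h\|^2+\frac\lambda2\|u\|^2$ along its gradient flow. By Cauchy--Schwarz it implies $(\lambda+2/t)\|u_t\|^2\le R^2$, so $\|u_t\|^2\le R^2\tau$. Also $u_t=-\int_0^te^{-\lambda(t-s)}g_s\,ds$ and $\|g_s\|\le LR$, so $\|u_t\|\le LR\tau$.

(b) We have $\frac12\frac d{dt}\|h\|^2=-\|g\|^2-\lambda_t\langle g,u\rangle\le-\|g\|^2$. Hence $\|h\|\le R$, $\|g\|\le LR$ and $\int_0^t\|g\|^2\le R^2/2$. Now integrate $\frac d{dt}\|u\|\le\|g\|-\lambda_t\|u\|$ and apply Cauchy--Schwarz.
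\end{proof}

Lemma~\ref{lem:energy}(a) applies also to the linear model, with no restriction on the radius.

\begin{lemma}\label{lem:bias}
For every schedule,
\begin{equation}\label{eq:linear}
\begin{aligned}
\bar u_t&=-\int_0^te^{-(\Lambda_t-\Lambda_s)}e^{-A(t-s)}J^\T h_0\,ds,\\
\bar h_t-\hat h_t&=\int_0^t\big(1-e^{-(\Lambda_t-\Lambda_s)}\big)Ke^{-K(t-s)}h_0\,ds .
\end{aligned}
\end{equation}
In particular, $\|\bar h_t-\hat h_t\|\le R\,[L^2t]\,[\Lambda_t]$.
\end{lemma}
\begin{proof}
The first formula solves $\dot{\bar u}=-(A+\lambda_t)\bar u-J^\T h_0$. The second follows by subtracting the case $\lambda_t=0$ and multiplying by $J$. On an eigenvector of $K$ with eigenvalue $a\le L^2$, the second integral acts as a scalar between $0$ and $[\Lambda_t](1-e^{-at})$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $T>0$, $\sigma^2=\min\{L^2,1/(2T)\}$ and $b=\min\{\beta,1/(2RT)\}$. The scalar model
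\[
h(u)=-R+\int_0^u(\sigma-bs_+)_+\,ds,\qquad s_+=\max\{s,0\},
\]
belongs to $\cM$ for every $r$. It satisfies
\[
\Delta\le-\tfrac1{128}\,R\,[L^2T]\,[\beta RT]
\]
at time $t$ of the flow with constant penalty if $T=\tau_\lambda(t)$, and at step $k$ of \eqref{eq:gd} if $T=\eta\sum_{i=1}^k\rho^i$. In the first case, $g_su_s<0$ for $0<s\le t$.
\end{lemma}
\begin{proof}
The derivative $h'$ is $b$-Lipschitz and lies between $0$ and $\sigma$, so the model is in $\cM$. For $0\le u\le\sigma RT$ we have $bu\le\sigma/2$ and $\sigma u\le R/2$. On this interval $q=-bu^2/2$, $B=-bu$, $h'\ge\sigma/2$ and $R/2\le-h\le R$. Therefore
\[
\sigma R/4\le-g\le\sigma R,\qquad -\sigma q-Bh=bu\,(\sigma u/2+h)\le0 .
\]
The first pair of inequalities gives $\sigma R\tau_\lambda(s)/4\le u_s\le\sigma R\tau_\lambda(s)$ for $s\le t$. So the flow stays in the interval, and $g_su_s<0$ for $s>0$. By induction, the same bounds hold for the iterates $u_j$, $j\le k$, with $\eta\sum_{i=1}^j\rho^i$ in place of $\tau_\lambda(s)$.

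The last inequality, with \eqref{eq:d} or \eqref{eq:dgd}, gives $d\le0$. In the discrete case this uses $\eta\sigma^2\le1$, which holds because $T\ge\eta/2$. At the final time, $\Delta=\sigma d+q\le-b(\sigma RT)^2/32$. It remains to note that $\sigma^2T\ge\frac12[L^2T]$ and $bRT\ge\frac12[\beta RT]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

\paragraph{Upper bounds.}
Apply variation of constants to \eqref{eq:Delta1}. By \eqref{eq:taylor}, \eqref{eq:smoothing} and $\|h\|\le R$,
\[
\|\Delta_t\|\le\beta U_t\int_0^te^{-\lambda(t-s)}\Big(\|\dot u_s\|+\frac{\lambda U_t}2+\frac R{2\sqrt{t-s}}\Big)ds .
\]
The first term of the integral contributes at most $R\sqrt\tau$, by Cauchy--Schwarz and Lemma~\ref{lem:energy}(a). The second contributes $\lambda\tau U_t/2\le R\sqrt\tau/2$. The third contributes at most $R\sqrt\tau$, since $\tau_\lambda(s)\le s$ gives
\[
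\int_0^t\frac{e^{-\lambda s}}{2\sqrt s}\,ds\le\int_0^t\frac{\tau_\lambda'(s)}{2\sqrt{\tau_\lambda(s)}}\,ds=\sqrt\tau .
\]
Alternatively, the forcing term in \eqref{eq:Delta2} has norm at most $\beta U_t(2LR+\lambda U_t/2)$, and $\lambda U_t\le LR$. Integrating against $e^{-\lambda(t-s)}$ gives $\|\Delta_t\|\le\frac52\beta U_tLR\tau$. Together,
\begin{equation}\label{eq:instance}
\|\Delta_t\|\le\tfrac52\,\beta\,U_t\,R\min\{\sqrt\tau,L\tau\}\le\tfrac52\,R\,[L^2\tau]\,\beta R\tau .
\end{equation}
Both $h_t$ and $\bar h_t$ have norm at most $R$ and lie within $L^2R\tau$ of $h_0$, by Lemma~\ref{lem:energy}(a). So also $\|\Delta_t\|\le2R\,[L^2\tau]$. This proves the upper bound in \eqref{eq:matched}. Adding the bound of Lemma~\ref{lem:bias} and using $\tau\le t$ proves the one in \eqref{eq:unmatched}.

\paragraph{Lower bounds.}
Lemma~\ref{lem:scalar} gives the lower bound in \eqref{eq:matched}. For \eqref{eq:unmatched}, first take the linear model $h(u)=-R+\sigma u$ with $\sigma^2=\min\{L^2,1/t\}$. By \eqref{eq:linear} and the concavity of $1-e^{-\lambda s}$,
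\[
|h_t-\hat h_t|\ge\frac{R\sigma^2}{e}\cdot\frac t2\,(1-e^{-\lambda t})\ge\frac R{4e}\,[L^2t]\,[\lambda t].
\]
This suffices if $\lambda t\ge1$. If $\lambda t<1$, then $\tau\ge t/2$, and we also use the model of Lemma~\ref{lem:scalar}. Since $h_0<0$, formula \eqref{eq:linear} gives $\bar h_t\le\hat h_t$, and so
\[
\hat h_t-h_t\ge-\Delta_t\ge\tfrac1{512}\,R\,[L^2t]\,[\beta Rt].
\]
The claim follows from $[x+y]\le2\max\{[x],[y]\}$. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\paragraph{Upper bounds.}
Lemma~\ref{lem:energy}(a) applies for every $t$. From \eqref{eq:d} and \eqref{eq:taylor},
\begin{align*}
\frac12\frac d{dt}\|d\|^2
&=-\lambda\|d\|^2-\|Jd\|^2-\langle Jd,q\rangle-\langle Bd,h\rangle\\
&\le-\lambda\|d\|^2+\frac{\beta^2\|u\|^4}{16}+\beta\|u\|\,\|h\|\,\|d\|\\
&\le-\frac\lambda2\|d\|^2+\frac{\beta^2\|u\|^2}{2\lambda}\Big(\|h\|^2+\frac\lambda8\|u\|^2\Big).
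\end{align*}
By the energy identity, the last parenthesis is at most $R^2$. Thus $\frac d{dt}\|d\|^2\le-\lambda\|d\|^2+\lambda\kappa^2\|u\|^2$, and $\|d_s\|\le\kappa U_t$ for all $s\le t$.

By \eqref{eq:linear}, $\|\bar u_t\|$ is nondecreasing, with limit $\|(A+\lambda)^{-1}J^\T h_0\|=S$. Hence $U_t\le\|\bar u_t\|+\kappa U_t$. For $\kappa<1$ we obtain
\[
U_t\le\frac{\|\bar u_t\|}{1-\kappa}\le\frac S{1-\kappa},\qquad \|d_t\|\le\frac\kappa{1-\kappa}\|\bar u_t\|.
\]
The bound on the training inputs follows from the first inequality in \eqref{eq:instance} and $\tau\le1/\lambda$. At the input $\mathbf x$, Taylor's formula bounds the error by $\|\nabla f_{\theta_0}(\mathbf x)\|\,\|d_t\|+\beta_{\mathbf x}U_t^2/2$.

\paragraph{Sharpness.}
For $0<\sigma<L$, the model $h(u)=-R+\int_0^u\min\{\sigma+\beta s_+,L\}\,ds$ belongs to $\cM$. The rescaled displacement $z=u/\sigma$ is nonnegative, and as long as $\sigma(1+\beta z)\le L$ it solves
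\[
\dot z=(1+\beta z)\big(R-\sigma^2(z+\beta z^2/2)\big)-\lambda z,\qquad z_0=0 .
\]
Fix $t$ and let $\sigma\to0$. By continuous dependence on parameters, $z_t\to R\int_0^te^{-(\lambda-\beta R)s}ds$, while $\bar u_t/\sigma\to R\tau_\lambda(t)$. The supremum in the theorem is therefore at least
\[
\frac{1}{\tau_\lambda(t)}\int_0^te^{-(\lambda-\beta R)s}\,ds-1 .
\]
As $t\to\infty$, this tends to $\kappa/(1-\kappa)$ if $\kappa<1$, and to infinity otherwise. \qed

\section{Proof of Theorem~\ref{thm:selective}}\label{app:selective}

Write $\alpha=\beta R$. Fix a selective trajectory, and recall that $\bar u$ is the linear flow driven by the schedule of this trajectory.

\paragraph{Part (a).}
We compare with a linear flow that has a small constant penalty, chosen so that each activation of the rule brings the two residuals closer. Let $\nu=32\alpha$, and define $y_t$ by
\[
\dot y=-J^\T h^y-\nu y,\qquad h^y=h_0+Jy,\qquad y_0=0 .
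\]
Lemma~\ref{lem:energy}(a) gives $\|h^y\|\le R$.

It suffices to prove $\Lambda_t\le3240\alpha t$ under the extra hypothesis $\Lambda_t\le1$. Indeed, $3240\alpha t\le0.81$ and $\Lambda$ is continuous, so $\Lambda$ can then never reach $1$ on the time interval in question.

\emph{Step 1: the linear flows are aligned.}
Choose an orthonormal eigenbasis of $A$ in which $-J^\T h_0$ has nonnegative coordinates. By \eqref{eq:linear}, for $0<s\le t$ we have, coordinate by coordinate,
\begin{equation}\label{eq:order}
0\le e^{-1}\hat u_s\le\bar u_s\le\hat u_s,\qquad
e^{-\nu s}\hat u_s\le y_s\le\hat u_s,\qquad
0\le\dot y_s\le\hat u_s/s .
\end{equation}
Let $m_s=\|\hat u_s\|$, which is positive because $J^\T h_0\ne0$. The coordinates of $\hat u_s$ are nondecreasing and concave in $s$, so $m_s$ is nondecreasing and $m_s/s$ is nonincreasing. Lemma~\ref{lem:energy} gives $m_s\le R\sqrt s$ and $U_s\le R\sqrt s$. Variation of constants in \eqref{eq:d}, with \eqref{eq:smoothing}, yields
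\[
\|d_s\|\le\tfrac12\beta U_s^2\sqrt s+\alpha sU_s\le\tfrac32\alpha sU_s .
\]
Consequently $U_s\le m_s+U_s/2$, and
\begin{equation}\label{eq:close}
U_s\le2m_s,\qquad \|d_s\|\le3\alpha s\,m_s .
\end{equation}
Writing $u=\bar u+d$ and combining \eqref{eq:order} with \eqref{eq:close}, we get
\begin{equation}\label{eq:angles}
\langle\dot y_s,u_s\rangle\ge-3\alpha m_s^2,\qquad
\langle y_s,u_s\rangle\ge\big(e^{-1-\nu s}-3\alpha s\big)m_s^2\ge\tfrac14m_s^2 .
\end{equation}

\emph{Step 2: each activation dissipates.}
Let $\Gamma=h-h^y$ and
\[
p=(J+B)^\T\Gamma=g+\dot y+\nu y-B^\T h^y .
\]
Then $\dot u-\dot y=-p+\nu y-B^\T h^y-\lambda_su$ and $\dot\Gamma=(J+B)(\dot u-\dot y)+B\dot y$. It follows that
\begin{equation}\label{eq:Gamma}
\frac12\frac d{ds}\|\Gamma\|^2=-\|p\|^2+\langle p,\nu y-B^\T h^y\rangle+\langle\Gamma,B\dot y\rangle-\lambda_s\langle p,u\rangle .
\end{equation}
For almost every $s$ with $\lambda_s>0$, the rule guarantees $\langle g,u\rangle\ge0$. At such times, \eqref{eq:close} and \eqref{eq:angles} give
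\[
\langle p,u\rangle\ge-3\alpha m_s^2+8\alpha m_s^2-4\alpha m_s^2=\alpha m_s^2 .
\]
Next, $\|\nu y-B^\T h^y\|\le34\alpha m_s$, so the first two terms of \eqref{eq:Gamma} sum to at most $289\alpha^2m_s^2$. Finally, $\|B\dot y\|\le2\beta m_s^2/s\le2\alpha m_s/\sqrt s$. Altogether,
\[
\frac12\frac d{ds}\|\Gamma\|^2+\alpha\lambda_sm_s^2\le289\,\alpha^2m_s^2+\frac{2\alpha m_s}{\sqrt s}\|\Gamma\| .
\]

\emph{Step 3: integration.}
Define $\xi$ by $\max_{s\le t}\|\Gamma_s\|=\xi\,\alpha m_t\sqrt t$. Since $\Gamma_0=0$, for every $t'\le t$ we have
\[
\frac12\|\Gamma_{t'}\|^2+\alpha\int_0^{t'}\lambda_sm_s^2\,ds\le(289+4\xi)\,\alpha^2m_t^2\,t .
\]
Maximizing over $t'$ gives $\xi^2/2\le289+4\xi$, so $\xi<29$. Taking $t'=t$ then gives $\int_0^t\lambda_sm_s^2\,ds\le405\,\alpha t\,m_t^2$. For $t/2\le s\le t$ we have $m_s\ge m_t/2$, and hence
\[
\Lambda_t-\Lambda_{t/2}\le1620\,\alpha t .
\]
The same argument applies at the times $t/2,t/4,\dots$. Summing gives $\Lambda_t\le3240\,\alpha t$.

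\paragraph{Part (b).}
If $J^\T h_0=0$, then $g(0)=0$ and $g$ is Lipschitz on the ball, so $u=\hat u=0$ and the error vanishes. Assume $J^\T h_0\ne0$, and let $V=R\min\{\sqrt t,Lt\}$. By \eqref{eq:Delta2}, \eqref{eq:taylor}, \eqref{eq:smoothing} and Lemma~\ref{lem:energy}(b),
\[
\|\Delta_t\|\le\beta V\int_0^t\Big(\|g_s\|+\frac{\lambda_s\|u_s\|}2+R\,\|e^{-K(t-s)}J\|\Big)ds
\le\frac52\beta V^2=\frac52R\,[L^2t]\,\alpha t .
\]
If $\alpha t\le1/4000$, part (a) and Lemma~\ref{lem:bias} give $\|\bar h_t-\hat h_t\|\le3240\,R\,[L^2t]\,\alpha t$, and the upper bound follows. If $\alpha t>1/4000$, it follows from $\|h_t-\hat h_t\|\le2R\,[L^2t]$. This holds because both residuals have norm at most $R$ and lie within $L^2Rt$ of $h_0$.

For the lower bound, apply Lemma~\ref{lem:scalar} with zero penalty and $T=t$. The resulting trajectory has $g_su_s<0$ for $0<s\le t$, so it is a selective trajectory of every strength. Its error is at least $\frac1{128}R\,[L^2t]\,[\beta Rt]$. \qed

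\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

Replace $h(u)$ by $h(R\sqrt\eta\,u)/R$. This preserves $\rho,\gamma,N,G,\eps$ and the product $\eta L^2$, and it reduces the theorem to the case
\[
\eta=R=1,\qquad \beta=\eps,\qquad L^2\le1+1/\rho\le3 .
\]
Put $N_j=\min\{j,1/(1-\rho)\}$ and $W_j=\min\{LN_j,2\sqrt{N_j}\}$. We will use the elementary estimate
\begin{equation}\label{eq:geometric}
\frac12\min\Big\{j,\frac1{1-\omega}\Big\}\le\sum_{i<j}\omega^i\le\min\Big\{j,\frac1{1-\omega}\Big\},\qquad 0\le\omega\le1,
\end{equation}
where, as below, sums start at index $0$.

\subsection{The linear iteration}

Let $M=\rho(I-K)$ and $\tilde M=\rho(I-A)$. Let $P_+$ be the spectral projection onto the eigenvalues at most $1$, of $K$ in output space and of $A$ in parameter space. Let $P_-=I-P_+$. On the range of $P_+$, the eigenvalues of $M$ and $\tilde M$ lie between $0$ and $\rho$. On the range of $P_-$, they lie between $-(1-\gamma)$ and $0$.

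For $0\le x\le1$ we have $x(1-x)^{2i}\le1/(i+1)$, so $\|M^iP_+J\|\le\rho^i/\sqrt{i+1}$. Splitting the sum at $i+1=N$ gives the first of the bounds
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_{i<k}\|M^iP_+J\|\le3\sqrt N,\qquad
\sum_{i<k}\|\tilde M^iJ^\T\|\le3\sqrt N+2G,\\
\sum_{i<k}\max\{\|M^i\|,\|\tilde M^i\|\}\le N+G ,
\end{gathered}
\end{equation}
and the other two follow with \eqref{eq:geometric}.

The linear iterates are $\bar u_j=-\rho J^\T\sum_{i<j}M^ih_0$. For a singular value $\sigma$ of $J$, let $s_j=\sum_{i<j}\rho^i(1-\sigma^2)^i$. If $\sigma\le1$, then $0\le s_j\le\min\{N_j,\sigma^{-2}\}$. If $\sigma>1$, then $0\le s_j\le1$ and $\rho\sigma^2\le2$. In both cases $\sigma s_j\le W_j$ and $0\le\rho\sigma^2s_j\le2$. Hence
\begin{equation}\label{eq:linbounds}
\|\bar u_j\|\le W_j,\qquad\|\bar h_j\|\le1 .
\end{equation}

\subsection{The upper bound}

Assume $\eps(N+G\sqrt N)\le c$, where $c\le1$ is a sufficiently small absolute constant. We prove by induction on $m\le k$ that
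\begin{equation}\label{eq:induction}
\|u_m\|\le2W_m,\qquad\|h_m\|\le2,
\end{equation}
and we obtain along the way that
\begin{equation}\label{eq:goal}
\|\Delta_m\|\lesssim[L^2N]\,\eps\,\big(N+G\sqrt{\min\{N,G\}}\big).
\end{equation}
The case $m=0$ is clear. Suppose that \eqref{eq:induction} holds at all indices $j<m$. Write $v_j=u_{j+1}-u_j$ and $z_j=B_j^\T h_j$.

\emph{Step 1: displacement.}
By \eqref{eq:dgd}, \eqref{eq:taylor} and \eqref{eq:sums},
\[
\|d_m\|\lesssim(\sqrt N+G)\,\eps W_m^2+(N+G)\,\eps W_m\lesssim\eps(N+G\sqrt N)\,W_m .
\]
For small $c$, \eqref{eq:linbounds} now gives $\|u_m\|\le2W_m\le4\sqrt N$. It remains to prove \eqref{eq:goal}. For small $c$ that bound implies $\|\Delta_m\|\le1$, and hence $\|h_m\|\le2$.

\emph{Step 2: two direct cases.}
For $j<m$ we have $\|u_j\|\le2LN$. Since $(1-\rho)N\le1$ and $\eps N\le1$,
\[
\|v_j\|\le(1-\rho)\|u_j\|+2(L+\eps\|u_j\|)\le8L .
\]
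Each of the three forcing terms in \eqref{eq:Deltagd} is therefore $O(\eps LW_k)$, and \eqref{eq:sums} gives $\|\Delta_m\|\lesssim\eps LW_k(N+G)$. If $L^2N\le1$, then $L\le1$ and $G=1$, so this is $O(\eps L^2N^2)$. If $L^2N>1$ and $G\ge N$, it is $O(\eps G\sqrt N)$. Either way \eqref{eq:goal} holds.

From now on let $L^2N>1$ and $G<N$. Then $G=1/\gamma$ and $\eps\sqrt N\le c\gamma$. Also $\gamma>1/N\ge1-\rho$, so $\|M\|\le\rho$. We must show that $\|\Delta_m\|\lesssim\eps(N+G^{3/2})$.

\emph{Step 3: the increments.}
Let $F(u)=\frac\rho2\|h(u)\|^2+\frac{1-\rho}2\|u\|^2$, so that $v_j=-\nabla F(u_j)$. For $j<m$ and $u$ on the segment from $u_j$ to $u_{j+1}$,
\[
g(u)-g_j-A(u-u_j)=B(u)^\T(h(u)-h_j)+J^\T(q(u)-q_j)+(B(u)-B_j)^\T h_j .
\]
On this segment $\|B\|\le4\eps\sqrt N$ and $\|J+B\|\lesssim1$, so the right side is $O(\eps\sqrt N\,\|u-u_j\|)$. For small $c$ it follows that
\begin{equation}\label{eq:hessian}
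\|\nabla F(u)-\nabla F(u_j)-(I-\tilde M)(u-u_j)\|\le\tfrac\gamma4\|u-u_j\| .
\end{equation}
Integrate along the segment and use $I+\tilde M\succeq P_++\gamma P_-$. This gives
\[
F(u_{j+1})-F(u_j)\le-\tfrac12\langle v_j,(I+\tilde M)v_j\rangle+\tfrac\gamma8\|v_j\|^2\le-\tfrac14\|P_+v_j\|^2 .
\]
Since $F\ge0$ and $F(0)=\rho/2$, we conclude that $\|h_m\|\le1$ and $\sum_{j<m}\|P_+v_j\|^2\le2$.

At $u=u_{j+1}$, inequality \eqref{eq:hessian} reads $\|v_{j+1}-\tilde Mv_j\|\le\frac\gamma4\|v_j\|$. Hence
\[
\|P_-v_{j+1}\|\le(1-\gamma/2)\|P_-v_j\|+\tfrac\gamma4\|P_+v_j\| .
\]
Unroll this recursion. We have $\|v_0\|\le2$, and the kernel $\frac\gamma4(1-\gamma/2)^i$ has sum $\frac12$. Young's convolution inequality therefore gives numbers $a_j\ge0$ with
\[
\|v_j\|\le2(1-\gamma/2)^j+a_j\quad(j<m),\qquad\sum_{j<m}a_j^2\le5 .
\]
Use $N_{j+1}\le j+1$ on the first part, and use $N_{j+1}\le N$ and Cauchy--Schwarz on the second. We obtain
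\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{j<m}\rho^{m-1-j}\sqrt{N_{j+1}}\,\|v_j\|\lesssim G^{3/2}+N .
\end{equation}

\emph{Step 4: the error.}
By \eqref{eq:Deltagd},
\[
\Delta_m=\sum_{j<m}M^{m-1-j}\big((q_{j+1}-q_j)+(1-\rho)q_j-\rho P_+Jz_j-\rho P_-Jz_j\big).
\]
The first term contributes $O(\eps\Sigma)$, by \eqref{eq:taylor}. The second contributes at most $\max_{j<m}\|q_j\|=O(\eps N)$. The third contributes $O(\eps N)$, by \eqref{eq:sums} and $\|z_j\|\lesssim\eps\sqrt N$.

In the fourth term, the powers of $M$ alternate in sign, and we sum by parts. Since $z_0=0$,
\[
(I-M)\sum_{j<m}M^{m-1-j}Jz_j=Jz_m-\sum_{j<m}M^{m-1-j}J(z_{j+1}-z_j).
\]
On the range of $P_-$, the inverse of $I-M$ has norm at most $1$. Moreover $\|z_m\|\lesssim\eps\sqrt N$, and
\[
\|z_{j+1}-z_j\|\le\|B_{j+1}-B_j\|\,\|h_j\|+\|B_{j+1}\|\,\|h_{j+1}-h_j\|\lesssim\eps\sqrt{N_{j+1}}\,\|v_j\| .
\]
So the fourth term contributes $O(\eps\sqrt N+\eps\Sigma)$. With \eqref{eq:Sigma}, this proves \eqref{eq:goal} and completes the induction.

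\subsection{The lower bounds}

By \eqref{eq:geometric}, $\sum_{i=1}^k\rho^i\ge N/4$. Lemma~\ref{lem:scalar} thus gives
\begin{equation}\label{eq:basic}
\cE_k\gtrsim[L^2N]\,[\eps N].
\end{equation}
If $G\le4$ or $\eps N\ge1$, this proves the lower bounds in both (a) and (b). So assume $G>4$ and $\eps N<1$. Then
\[
k\ge5,\qquad\gamma<\tfrac14,\qquad\rho(L^2-1)=1-\gamma,\qquad1<L\le\sqrt3,\qquad[L^2N]=1 .
\]
We construct a model in which a slow coordinate raises the sharpness of an oscillating one. This mechanism is familiar from work on the edge of stability~\cite{cohen,damian}. We arrange for the center of the oscillation to stay fixed, so that its amplitude is an exact product.

\emph{The model.}
Fix a smooth function $\psi$ with $0\le\psi\le1$, $\psi(s)=0$ for $s\le0$ and $\psi(s)=1$ for $s\ge1/16$. Fix a smooth, compactly supported $\zeta$ with $\zeta(s)=s$ for $|s|\le9$. Let $m$ be odd with $3\le m\le k$, and let $c_1\le1/4$ be a small absolute constant. Set
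\[
D=\sqrt{N_m}\ge1,\qquad\delta=c_1\eps,\qquad\mu=\frac{1-\rho}\rho\le1,\qquad a=\frac1{\sqrt2\,(L+\mu/L)} .
\]
Then $\frac14\le a\le1$ and $\delta D\le\delta D^2\le c_1$. For $u=(x,y)\in\mathbb R^2$, write $w=y-a$ and $\ell(x)=L+\delta D\,\psi(x/D)$, so that $L\le\ell\le2$. Define
\[
h^{(1)}=\frac xD-\frac1{\sqrt2},\qquad
h^{(2)}=Lw+\delta D^2\,\psi\Big(\frac xD\Big)\,\zeta\Big(\frac wD\Big)-\frac{\mu a}{\ell(x)} .
\]
We have $\|h(0)\|=1$ and $J=\operatorname{diag}(1/D,L)$. All second derivatives of $h$ are $O(\delta)$ on $\mathbb R^2$. For small $c_1$ the Jacobian is therefore $\eps$-Lipschitz, and the model is admissible.

\emph{Its dynamics.}
For $|w|\le9$ we have $h^{(2)}=\ell w-\mu a/\ell$, and hence $|h^{(2)}\partial_xh^{(2)}|\lesssim\delta\le c_1/D$. Note that $\rho(1+\mu)=1$. For small $c_1$, whenever $|w_j|\le3$ the iteration satisfies
\begin{equation}\label{eq:example}
w_{j+1}=-\rho\big(\ell(x_j)^2-1\big)w_j,\qquad
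x_{j+1}\ge\rho(1-D^{-2})\,x_j+\frac1{4D},
\end{equation}
starting from $w_0=-a$ and $x_0=0$. For the linear model, $\bar w_{j+1}=-(1-\gamma)\bar w_j$ and $\bar h^{(2)}=L\bar w-\mu a/L$.

Suppose first that $|w_j|>3$ for some $j\le m$, and take the least such $j$. By \eqref{eq:example}, $|w_j|\le9$. Thus $|h_j^{(2)}|\ge2$, and $\|\Delta_j\|\ge1$ by \eqref{eq:linbounds}.

Otherwise \eqref{eq:example} holds up to step $m$. Since $1-\rho(1-D^{-2})\le2/D^2$ and $m\ge D^2$, estimate \eqref{eq:geometric} gives $x_j\ge D/16$ for $m/2\le j\le m$. For these $j$,
\[
\rho\big(\ell(x_j)^2-1\big)\ge1-\gamma+2\rho L\delta D\ge(1-\gamma)(1+\delta D).
\]
For all other $j$ this factor is at least $1-\gamma$. As $m$ is odd, we obtain
\[
w_m\ge\bar w_m\,(1+\delta D)^{(m-1)/2},\qquad\bar w_m=a(1-\gamma)^m>0 .
\]
Since $\ell\ge L\ge1$, the second coordinate of $\Delta_m$ is at least $w_m-\bar w_m$. In both cases,
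\begin{equation}\label{eq:product}
\cE_k\ge\min\Big\{1,\ \tfrac14(1-\gamma)^m\big((1+\delta D)^{(m-1)/2}-1\big)\Big\}.
\end{equation}

\emph{Part (a).}
Let $m$ be the largest odd integer not exceeding $G$. Then $m\ge G/2$, $D^2\ge\frac12\min\{N,G\}$ and $(1-\gamma)^m\ge e^{-2\gamma m}\ge e^{-2}$. By Bernoulli's inequality, \eqref{eq:product} gives $\cE_k\gtrsim\eps G\sqrt{\min\{N,G\}}$, where we used that this quantity is at most $1$ in case (a). Together with \eqref{eq:basic}, this is the required bound.

\emph{Part (b).}
Let $m$ be the largest odd integer not exceeding $k$, so that $m\ge k/2$ and $D^2\ge N/2$. The hypothesis and $\eps N<1$ give $\eps\sqrt N\ge(C-1)\max\{\gamma,1/k\}$. For large $C$ it follows that $\delta D\ge24\max\{\gamma,1/m\}$. Using $\ln(1+\delta D)\ge\delta D/2$ and $(m-1)/2\ge m/3$, we find
\[
(1-\gamma)^m(1+\delta D)^{(m-1)/2}\ge e^{-2\gamma m+m\delta D/6}\ge e^{m\delta D/12}\ge e^2 .
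\]
Since $\frac14(e^2-1)\ge1$, inequality \eqref{eq:product} gives $\cE_k\ge1$. \qed

\end{document}
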